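\documentclass[11pt,a4paper]{article}

\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\GW}{\mathrm{GW}}
\newcommand{\gw}{\mathrm{gw}}

\title{Convergence of the Moment-SOS Hierarchy for Gromov-Wasserstein: A Short Proof by Conditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Gromov-Wasserstein (GW) problem minimizes a quadratic functional over the couplings of two probability measures. Tran, Nguyen and Soh introduced a moment sum-of-squares (SOS) hierarchy for this problem on compact metric spaces, and their main theorem states that its values converge to the GW value. We give a short and self-contained proof of this theorem. Conditioning a feasible solution on half of its coordinates produces an exact coupling, and a second moment computation bounds the loss in the objective.

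The proof applies to every continuous cost. It uses no Positivstellensatz, de Finetti theorem or entropy inequality, and it never perturbs the marginals. It also gives an error of order $\sqrt{\log r/r}$ at level $r$ for Lipschitz costs on spaces with polynomial covering numbers. Separately, we record brief proofs of the pseudo-metric property and of the sampling rate for the hierarchy.
\end{abstract}

\section{Introduction}

Optimal transport compares two probability distributions through the cheapest way of coupling them. When the distributions live on unrelated spaces, a single matched pair of points has no natural price, but one can still measure how well two matched pairs agree with each other. This leads to the Gromov-Wasserstein (GW) problem of M\'emoli \cite{Mem11}.

Concretely, let $(\cX,d_{\cX})$ and $(\cY,d_{\cY})$ be compact metric spaces with Borel probability measures $\mu$ and $\nu$. Put $\cZ:=\cX\times\cY$, and let $\Pi(\mu,\nu)$ be the set of probability measures on $\cZ$ with marginals $\mu$ and $\nu$. For a continuous cost $c:\cZ\times\cZ\to\mathbb{R}$, the GW value is
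\begin{equation}\label{eq:gw}
\gw(\mu,\nu):=\inf_{\pi\in\Pi(\mu,\nu)}\iint c(w,z)\,d\pi(w)\,d\pi(z).
\end{equation}
The leading example is the distortion cost
\begin{equation}\label{eq:cost}
c\big((x,y),(x',y')\big)=|d_{\cX}(x,x')^q-d_{\cY}(y,y')^q|^p,\qquad p,q\geq1,
\end{equation}
for which $\gw^{1/p}$ is the GW distance.

\subsection{The continuous moment-SOS hierarchy}

Problem \eqref{eq:gw} is not convex. Tran, Nguyen and Soh \cite{TNS25b} relax it by replacing the product $\pi^{\otimes 2r}$ with a probability measure on $\cZ^{2r}$ that obeys symmetry, marginal and positive semidefiniteness constraints. Write $\gw^{(r)}(\mu,\nu)$ for the resulting value. Their main theorem \cite[Theorem 4.2]{TNS25b} asserts that, for Lipschitz $c$,
\begin{equation}\label{eq:limit}
\gw^{(r)}(\mu,\nu)\to\gw(\mu,\nu)\qquad\text{as } r\to\infty.
\end{equation}

Their proof discretizes $\mu$ and $\nu$. Four lemmas carry couplings and relaxed solutions to the discrete problem and back, and the semidefinite constraints must be checked in both directions. Convergence in the discrete case is then imported from \cite{TNS25a}, after the discrete relaxation has been identified with a Schm\"udgen-type moment hierarchy.

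\subsection{Our contributions}

We prove \eqref{eq:limit} directly, for every continuous $c$ and with an explicit error bound (Theorem \ref{thm:main}). View a feasible solution as the law of random points $Z_1,\dots,Z_{2r}$, and let $\pi$ be the conditional law of the last point given the first $r$. Then $\pi$ is a coupling of $\mu$ and $\nu$. Integrating $c(Z_j,\cdot)$ against $\pi$ gives, in expectation, the relaxed objective when $j\leq r$ and the GW objective of $\pi$ when $j>r$. Since the two halves can be exchanged one point at a time, these values are close.

{\bf Related work.} Besides the proof in \cite{TNS25b}, we know of three routes to \eqref{eq:limit}.

The first uses empirical measures, in the manner of Diaconis and Freedman \cite{DF80}. Xu and Wu \cite[Theorem 4.2]{XW26} prove in this way that a relaxation based on random distance matrices converges. For the cost \eqref{eq:cost} with $q=1$ their relaxation is weaker than the present one, so their result implies \eqref{eq:limit} in that case. The empirical measure has the wrong marginals. Repairing them takes the triangle inequality for GW (and so a gluing lemma), a stability estimate, and the Wasserstein convergence of empirical measures. Our coupling needs no repair.

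The second route extracts a limit of feasible solutions by weak compactness, represents it by the de Finetti--Hewitt--Savage theorem \cite{HS55}, and shows that almost every component is a coupling. Here the representation theorem carries the difficulty.

The third route is rounding by conditioning, from which we take our first step. It was used for dense combinatorial problems in \cite{FK07,YZ14}, and for de Finetti theorems with constraints in \cite{BH13,BBFS22,ZKSP26}. That conditioning preserves lifted linear constraints is well known from this literature. The usual analysis combines a bound on mutual information, the chain rule, a choice of how many variables to condition on, and Pinsker's inequality. It is finite-dimensional, so it would also require a discretization here. We replace this analysis by the identity in Lemma \ref{lem:identity} and a second moment.

Two further ideas are borrowed. Permuting points between two half-samples is the symmetrization device of Vapnik and Chervonenkis \cite{VC71}. Bounding an integral against a sample-dependent coupling by a supremum over the sections of the cost appears in Hur, Khoo and Wang \cite[Theorem 3.7]{HKW26}. They work with independent samples and obtain square-root rates for a different hierarchy, whose limit is the bilinear relaxation of GW. Our contribution is the identity that joins conditioning to symmetrization, and the resulting proof of \eqref{eq:limit}.

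\subsection{Notation and Outline}

Let $\omega:=\max c-\min c$. We call $T\subset\cZ$ an {\em $\varepsilon$-net for $c$} if for every $z\in\cZ$ there is $t\in T$ with $\sup_w|c(w,z)-c(w,t)|\leq\varepsilon$. Let $N(\varepsilon)$ be the least size of such a set. It is finite for $\varepsilon>0$, because $\cZ$ is compact and $c$ is uniformly continuous.

Section \ref{sec:setup} defines the hierarchy, and Section \ref{sec:main} contains the entire proof of convergence. Sections \ref{sec:metric} and \ref{sec:sample} treat the metric and sampling results of \cite{TNS25b} by standard methods. They play no part in the convergence proof.

\section{From Measures to Random Variables}\label{sec:setup}

We state the constraints of \cite{TNS25b} in probabilistic language. Let $\bP$ be a probability measure on $\cZ^{2r}$, let $(Z_1,\dots,Z_{2r})$ have law $\bP$, and write $Z_i=(X_i,Y_i)$. We say that $\bP\in\Pi_r(\mu,\nu)$ if the following hold.
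\begin{description}
\item[(Sym)] The law of $(Z_1,\dots,Z_{2r})$ is invariant under permutations of the indices.
\item[(Mar)] $X_1$ has law $\mu$ and is independent of $(Z_2,\dots,Z_{2r})$. Likewise, $Y_1$ has law $\nu$ and is independent of $(Z_2,\dots,Z_{2r})$.
\item[(PSD+)] For $0\leq \ell\leq r$ and bounded Borel functions $f$ and $g$ with $g\geq0$,
\[
\E\big[f(Z_1,\dots,Z_\ell)\,f(Z_{\ell+1},\dots,Z_{2\ell})\,g(Z_{2\ell+1},\dots,Z_{2r})\big]\geq0.
\]
\end{description}
By truncation, (PSD+) extends to unbounded $f$ and $g$ whenever the product is integrable. The $r$-th level of the hierarchy is
\[
\gw^{(r)}(\mu,\nu):=\inf_{\bP\in\Pi_r(\mu,\nu)}\E\,c(Z_1,Z_2).
\]

\section{Convergence of the Moment-SOS Hierarchy}\label{sec:main}

We begin with the easy inequality, which is proved as in \cite{TNS25b}.

\begin{proposition}\label{prop:lower}
For every $r\geq1$, we have $\gw^{(r)}(\mu,\nu)\leq\gw(\mu,\nu)$.
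\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
If $\pi\in\Pi(\mu,\nu)$, then $\pi^{\otimes2r}$ satisfies (Sym) and (Mar), and the expectation in (PSD+) equals $(\int f\,d\pi^{\otimes \ell})^2\int g\,d\pi^{\otimes(2r-2\ell)}\geq0$. Its objective value is $\iint c\,d\pi\,d\pi$.
\end{proof}

The main theorem supplies the reverse inequality in the limit.

\begin{theorem}\label{thm:main}
For every $r\geq1$ and $\varepsilon>0$,
\begin{equation}\label{eq:main}
0\leq\gw(\mu,\nu)-\gw^{(r)}(\mu,\nu)\leq2\varepsilon+\omega\sqrt{N(\varepsilon)/r}.
\end{equation}
In particular, $\gw^{(r)}(\mu,\nu)\to\gw(\mu,\nu)$ as $r\to\infty$.
\end{theorem}

Fix $\bP\in\Pi_r(\mu,\nu)$. Let $\pi$ be the conditional law of $Z_{2r}$ given $U:=(Z_1,\dots,Z_r)$, which exists because $\cZ$ is a compact metric space. Thus $\pi$ is a random probability measure determined by $U$. We compare the two halves through the random function
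\[
F(z):=\frac1r\sum_{i=1}^rD_i(z),\qquad D_i(z):=c(Z_{r+i},z)-c(Z_i,z).
\]

\begin{lemma}\label{lem:identity}
Almost surely $\pi\in\Pi(\mu,\nu)$, and
\begin{equation}\label{eq:identity}
\E\iint c\,d\pi\,d\pi-\E\,c(Z_1,Z_2)=\E\int F\,d\pi.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:identity}]
By (Sym) and (Mar), each of $X_{2r}$ and $Y_{2r}$ is independent of $U$. Their conditional laws, which are the marginals of $\pi$, are therefore $\mu$ and $\nu$.

Let $1\leq i\leq r$. By (Sym), $\pi$ is also the conditional law of $Z_{r+i}$ given $U$. Since $\pi$ and $Z_i$ are determined by $U$, conditioning on $U$ gives
\begin{align*}
\E\int c(Z_{r+i},z)\,d\pi(z)&=\E\iint c(w,z)\,d\pi(w)\,d\pi(z),\\
\E\int c(Z_i,z)\,d\pi(z)&=\E\,c(Z_i,Z_{2r})=\E\,c(Z_1,Z_2).
\end{align*}
Subtract, and average over $i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $t\in\cZ$. Exchanging $Z_i$ and $Z_{r+i}$ preserves $\bP$, changes the sign of $D_i(t)$, and fixes $D_j(t)$ for $j\neq i$. Hence $\E[D_i(t)D_j(t)]=0$ for $i\neq j$. As $|D_i(t)|\leq\omega$, we get $\E\,F(t)^2\leq\omega^2/r$.

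Let $T$ be an $\varepsilon$-net for $c$ of size $N(\varepsilon)$. Then $F\leq2\varepsilon+\max_{t\in T}F(t)$ everywhere on $\cZ$, so Lemma \ref{lem:identity} gives
\begin{equation}\label{eq:max}
\gw(\mu,\nu)-\E\,c(Z_1,Z_2)\leq\E\int F\,d\pi\leq2\varepsilon+\E\max_{t\in T}F(t).
\end{equation}
By Cauchy--Schwarz,
\[
\E\max_{t\in T}F(t)\leq\Big(\sum_{t\in T}\E\,F(t)^2\Big)^{1/2}\leq\omega\sqrt{N(\varepsilon)/r}.
\]
Since $\bP$ was arbitrary, this and Proposition \ref{prop:lower} prove \eqref{eq:main}. Finally, let $r\to\infty$ and then $\varepsilon\to0$.
\end{proof}

\subsection{A sharper rate}

The proof of convergence is complete. Replacing the second moment by the usual exponential moment bound for a finite maximum improves the dependence on $N(\varepsilon)$.

\begin{proposition}\label{prop:rate}
For every $r\geq1$ and $\varepsilon>0$,
\[
\gw(\mu,\nu)-\gw^{(r)}(\mu,\nu)\leq2\varepsilon+\omega\sqrt{\frac{2\log N(\varepsilon)}{r}}.
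\]
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:rate}]
Averaging over all $2^r$ combinations of the exchanges above gives, for $\lambda>0$,
\[
\E\,e^{\lambda F(t)}=\E\prod_{i=1}^r\cosh\big(\lambda D_i(t)/r\big)\leq e^{\lambda^2\omega^2/(2r)}.
\]
Summing over $t\in T$ and using Jensen's inequality, we get $\E\max_{t\in T}F(t)\leq\lambda^{-1}\log N(\varepsilon)+\lambda\omega^2/(2r)$. Take the infimum over $\lambda$ and substitute into \eqref{eq:max}.
\end{proof}

For spaces with $m$ and $n$ points, the gap is thus at most $\omega\sqrt{2\log(mn)/r}$. If $c$ is Lipschitz and the covering numbers of $\cX$ and $\cY$ grow polynomially, the choice $\varepsilon=r^{-1/2}$ gives a gap of $O(\sqrt{\log r/r})$. For comparison, take $p=q=1$ and uniform measures on cubes of dimension $d\geq3$. The bound from the empirical route \cite{XW26} is then of order $r^{-1/d}$.

\section{Metric Properties}\label{sec:metric}

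From now on $c$ is the cost \eqref{eq:cost}, and $\GW^{(r)}:=(\gw^{(r)})^{1/p}$. The following is \cite[Theorem 5.1]{TNS25b}. We use the classical conditionally independent gluing \cite{Vil09}. As in \cite{TNS25b}, we check feasibility through finite partitions, but we do so without appeal to the discrete gluing lemma of \cite{TNS25a}.

\begin{theorem}\label{thm:metric}
For every $r\geq1$, $\GW^{(r)}$ is a pseudo-metric on compact metric measure spaces.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:metric}]
Non-negativity and symmetry are immediate. Proposition \ref{prop:lower} and the diagonal coupling show that each space is at distance zero from itself.

Let $(\cW,d_{\cW},\kappa)$ be a third space, $\bP\in\Pi_r(\mu,\nu)$ and $\bQ\in\Pi_r(\nu,\kappa)$. By (Sym) and (Mar), both have marginal $\nu^{\otimes2r}$ on $\cY^{2r}$. Choose random $2r$-tuples $X,Y,W$ with $(X,Y)\sim\bP$ and $(Y,W)\sim\bQ$, such that $X$ and $W$ are conditionally independent given $Y$. It suffices to show that the law $\bR$ of $(X,W)$ lies in $\Pi_r(\mu,\kappa)$. The triangle inequality then follows from the one in $L^p$, applied to $d_{\cX}(X_1,X_2)^q$, $d_{\cY}(Y_1,Y_2)^q$ and $d_{\cW}(W_1,W_2)^q$.

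Take successively finer finite partitions of $\cY$ that generate its Borel sets. For bounded Borel $u$ and $v$, conditional independence and $L^2$ martingale convergence give
\begin{equation}\label{eq:glue}
\E[u(X)v(W)]=\lim_{k\to\infty}\sum_B\frac{\E[u(X)1_B(Y)]\;\E[1_B(Y)v(W)]}{|B|}.
\end{equation}
Here $B=B_1\times\dots\times B_{2r}$ runs over products of non-null cells of the $k$-th partition, and $|\cdot|$ denotes measure under the appropriate power of $\nu$.

[Sym]: Each sum in \eqref{eq:glue} is unchanged when the arguments of $u$ and $v$ are permuted in the same way.

[Mar]: Let $u=h(x_1)u'(x_2,\dots,x_{2r})$, and let $v$ not depend on its first argument. By (Mar) for $\bQ$, the ratio $\E[1_B(Y)v(W)]/|B|$ does not depend on $B_1$. Summing over $B_1$ therefore removes $Y_1$ from the first factor, and (Mar) for $\bP$ gives $\E[u(X)v(W)]=(\int h\,d\mu)\,\E[u'(X_2,\dots,X_{2r})v(W)]$. The condition on $W_1$ follows in the same way.

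[PSD+]: First let $f=\sum_au_a\otimes v_a$ be a finite sum and $g=g'\otimes g''$ with $g',g''\geq0$. Here $u_a,g'$ are bounded functions of the $\cX$-coordinates, and $v_a,g''$ of the $\cW$-coordinates. Split $B=A\times A'\times C$ and $X=(X^1,X^2,X^3)$ into blocks of lengths $\ell,\ell,2r-2\ell$, and put
\[
M^C_{(a,A),(a',A')}:=\frac{\E[u_a(X^1)u_{a'}(X^2)g'(X^3)1_{A\times A'\times C}(Y)]}{\sqrt{|A|\,|A'|}}.
\]
Define $L^C$ likewise from $v_a$, $g''$ and $W$. Both matrices are symmetric and positive semidefinite, by (Sym) and (PSD+) for $\bP$ and $\bQ$. By \eqref{eq:glue}, the expectation in (PSD+) under $\bR$ equals $\lim_k\sum_C\operatorname{tr}(M^CL^C)/|C|\geq0$. General $f$ and $g\geq0$ are almost sure limits of uniformly bounded step functions on rectangles, non-negative in the case of $g$. Linearity in $g$ and dominated convergence finish the proof.
\end{proof}

\section{Sample Complexity}\label{sec:sample}

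Suppose that both spaces have diameter at most one. Let $\hat\mu_n$ and $\hat\nu_n$ be the empirical measures of $n$ independent samples from $\mu$ and $\nu$. We prove the rate in \cite[Theorem 6.1]{TNS25b} by a condensed form of the multiscale matching of Dudley \cite{Dud69} and Weed and Bach \cite{WB19}.

Our statement differs from the printed one in two respects. We use the tail exponent $sp/(s-2p)$, as the proof in \cite{TNS25b} does, whereas the statement there has $2s/(s-2p)$. We also do not reproduce the explicit constants. These cannot hold as printed: for $q>1$, the constant $C_1$ there tends to $-\infty$ as $s\uparrow2pq$, which makes the upper bound negative.

\begin{theorem}\label{thm:sample}
Let $s>2p$, $\alpha:=sp/(s-2p)$ and $0<\varepsilon'<1$. Suppose that for each $0<\varepsilon\leq\varepsilon'$, some union of at most $\varepsilon^{-s}$ balls of radius $\varepsilon$ has $\mu$-measure at least $1-\varepsilon^\alpha$. Then $\E\,\gw(\mu,\hat\mu_n)\lesssim n^{-p/s}$. If $\nu$ satisfies the same hypothesis, then
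\[
\E\big|\GW^{(r)}(\hat\mu_n,\hat\nu_n)-\GW^{(r)}(\mu,\nu)\big|\lesssim n^{-1/s}.
\]
The implied constants depend only on $p,q,s,\varepsilon'$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:sample}]
The second claim follows from the first by Theorem \ref{thm:metric}, Proposition \ref{prop:lower} and Jensen's inequality. Write $d=d_{\cX}$. Since $|d(x,x')^q-d(y,y')^q|\leq q\,(d(x,y)+d(x',y'))$, every $\gamma\in\Pi(\mu,\hat\mu_n)$ satisfies $\gw(\mu,\hat\mu_n)\leq(2q)^p\int d(x,y)^p\,d\gamma$.

[Partitions]: Put $\delta:=n^{-1/s}$ and $\varepsilon_k:=3^{-k}\delta^{p/\alpha}$. Let $K\geq0$ be the first index with $\varepsilon_K\leq\delta$, so that $\varepsilon_K>\delta/3$. As $\gw\leq1$, we may assume that $n$ is large enough for $\varepsilon_0\leq\varepsilon'$. Let $T_k$ be the set of centres given by the hypothesis at scale $\varepsilon_k$. Let $G$ consist of the points within $\varepsilon_k$ of $T_k$ for all $k\leq K$. Then $\mu(G^c)\leq\sum_k\varepsilon_k^\alpha\leq2\delta^p$.

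Set $\phi_{K+1}(x):=x$, and let $\phi_k(x)$ be the point of $T_k$ nearest to $\phi_{k+1}(x)$, with ties broken in a fixed order. The fibres of $\phi_0,\dots,\phi_K$ form nested partitions of $\cX$. For $x\in G$ we have $d(x,\phi_k(x))\leq2d(x,\phi_{k+1}(x))+\varepsilon_k$, and hence $d(x,\phi_k(x))\leq3\varepsilon_k$ by downward induction.

[Matching]: For $k=K,\dots,0$ in turn, couple as much of the remaining mass of $\mu$ and $\hat\mu_n$ as possible within each fibre $S$ of $\phi_k$. Couple the final remainder arbitrarily, and call the result $\gamma$. The mass left after stage $k$ is $m_k=\frac12\sum_S|\mu(S)-\hat\mu_n(S)|$, and
\[
\E\,m_k\leq\sum_S\sqrt{\mu(S)/n}\leq\sqrt{\varepsilon_k^{-s}/n}=(\delta/\varepsilon_k)^{s/2}.
\]
Two points of $G$ coupled at stage $k$ are at distance at most $6\varepsilon_k$. Therefore
\begin{align*}
\E\int d(x,y)^p\,d\gamma
&\leq2\mu(G^c)+\E\,m_0+(6\varepsilon_K)^p+\sum_{k=1}^K(6\varepsilon_{k-1})^p\,\E\,m_k\\
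&\leq\delta^p\Big(5+6^p+18^p\sum_{k=1}^K(\delta/\varepsilon_k)^{s/2-p}\Big),
\end{align*}
where we used $(\delta/\varepsilon_0)^{s/2}=\delta^p$. The last sum is geometric, with ratio $3^{s/2-p}>1$ and largest term at most $3^{s/2-p}$. It is thus bounded in terms of $s$ and $p$.
\end{proof}

\section{Concluding Remarks}

The convergence of the hierarchy follows from one conditioning and one second moment. The proof also supplies a rounding scheme: sample the first $r$ coordinates of a feasible solution, and output the conditional law of the last. The output is a coupling whose expected cost exceeds the relaxed objective by at most the bound in Proposition \ref{prop:rate}.

\subsection{Future directions}

{\bf The role of positive semidefiniteness.} Our upper bounds on the gap never use (PSD+). They therefore hold for the linear relaxation defined by (Sym) and (Mar) alone, and for any strengthening of it that keeps the products $\pi^{\otimes2r}$ feasible. The question of which continuous form of semidefiniteness is the right one, raised in \cite{TNS25b}, thus has no bearing on whether the hierarchy converges. It would be interesting to know for which costs (PSD+) improves the rate.

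\begin{thebibliography}{BBFS22}

\bibitem[BBFS22]{BBFS22}
M.~Berta, F.~Borderi, O.~Fawzi, and V.~B. Scholz.
Semidefinite programming hierarchies for constrained bilinear optimization.
{\em Mathematical Programming}, 194, 2022.

\bibitem[BH13]{BH13}
F.~G.~S.~L. Brand\~ao and A.~W. Harrow.
Quantum de Finetti theorems under local measurements with applications.
In {\em Proceedings of STOC}, 2013.

\bibitem[DF80]{DF80}
P.~Diaconis and D.~Freedman.
Finite exchangeable sequences.
{\em Annals of Probability}, 8:745--764, 1980.

\bibitem[Dud69]{Dud69}
R.~M. Dudley.
The speed of mean Glivenko-Cantelli convergence.
{\em Annals of Mathematical Statistics}, 40:40--50, 1969.

\bibitem[FK07]{FK07}
W.~Fernandez de la Vega and C.~Kenyon-Mathieu.
Linear programming relaxations of maxcut.
In {\em Proceedings of SODA}, 2007.

\bibitem[HKW26]{HKW26}
Y.~Hur, Y.~Khoo, and J.~Wang.
Distance profile distance hierarchy for Gromov--Wasserstein.
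arXiv:2612.37398, 2026.

\bibitem[HS55]{HS55}
E.~Hewitt and L.~J. Savage.
Symmetric measures on Cartesian products.
{\em Transactions of the American Mathematical Society}, 80:470--501, 1955.

\bibitem[M\'em11]{Mem11}
F.~M\'emoli.
Gromov--Wasserstein distances and the metric approach to object matching.
{\em Foundations of Computational Mathematics}, 11:417--487, 2011.

\bibitem[TNS25a]{TNS25a}
H.~A. Tran, B.~T. Nguyen, and Y.~S. Soh.
Sum-of-squares hierarchy for the Gromov-Wasserstein problem.
arXiv preprint, 2025.

\bibitem[TNS25b]{TNS25b}
H.~A. Tran, B.~T. Nguyen, and Y.~S. Soh.
Moment sum-of-squares hierarchy for Gromov Wasserstein: continuous extensions and sample complexity.
arXiv preprint, April 2025.

\bibitem[VC71]{VC71}
V.~N. Vapnik and A.~Ya. Chervonenkis.
On the uniform convergence of relative frequencies of events to their probabilities.
{\em Theory of Probability and its Applications}, 16:264--280, 1971.

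\bibitem[Vil09]{Vil09}
C.~Villani.
{\em Optimal Transport: Old and New}.
Springer, 2009.

\bibitem[WB19]{WB19}
J.~Weed and F.~Bach.
Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance.
{\em Bernoulli}, 25:2620--2648, 2019.

\bibitem[XW26]{XW26}
A.~Xu and T.~Wu.
Distance-matrix Wasserstein statistics for scalable Gromov--Wasserstein learning.
arXiv:2605.14981, 2026.

\bibitem[YZ14]{YZ14}
Y.~Yoshida and Y.~Zhou.
Approximation schemes via Sherali-Adams hierarchy for dense constraint satisfaction problems and assignment problems.
In {\em Proceedings of ITCS}, 2014.

\bibitem[ZKSP26]{ZKSP26}
J.~A. Zeiss, G.~Ko{\ss}mann, R.~Schwonnek, and M.~Pl\'avala.
Finite de Finetti for convex bodies and polynomial optimization.
arXiv:2601.15184, 2026.

\end{thebibliography}

\end{document}
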